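\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xL}{x_{\rm L}}
\newcommand{\xR}{x_{\rm R}}
\newcommand{\fL}{f_{\rm L}}
\newcommand{\fR}{f_{\rm R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Three-Parametric Marcenko--Pastur Density\\ and Heron's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The three-parametric Marcenko--Pastur density is the limiting eigenvalue
density of Wishart matrices with rectangularity $r\in(0,1]$, variance $t>0$,
and a scalar external source of strength $a\geq 0$.
Endo and Katori derived an explicit formula for it from the algebraic
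equation satisfied by its Green's function.
We give a short proof of their theorem, starting from the same equation.
A change of variable produces a monic cubic, and the positivity of the total
mass selects its relevant root.
Vieta's relations then show that the radicals in the formula are taken of
perfect squares and a perfect cube, and the formula reduces to Heron's
formula for the area of a triangle.
The proof also shows that the polynomial defining the edges of the support
has only real zeros throughout this range of parameters,
which was a hypothesis in the original statement.
\end{abstract}

\section{Introduction and Main Results}

\subsection{Marcenko--Pastur law with an external source}

Fix $r\in(0,1]$, $t>0$ and $a\geq0$.
For $M\geq N$, let $K$ be the $M\times N$ matrix with entries
\[
K_{jk}=\sqrt{Ma}\,\delta_{jk}+\sqrt{t}\,Z_{jk},
\]
where the $Z_{jk}$ are independent standard complex Gaussian variables.
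As $N,M\to\infty$ with $N/M\to r$, the empirical eigenvalue distribution
of $K^{\dagger}K/M$ converges weakly, almost surely, to a nonrandom
probability measure $\mu$ on $[0,\infty)$. Its {\it Green's function}
\[
G(z):=\int\frac{\mu(dy)}{z-y},
\qquad z\in\C^+:=\{z\in\C:\Im z>0\},
\]
satisfies
\begin{equation}
z=\frac{1}{G(z)}+\frac{t}{1-rtG(z)}+\frac{a}{(1-rtG(z))^2},
\qquad z\in\C^+.
\label{eqn:G}
\end{equation}
This is the point-mass case of a theorem of Dozier and Silverstein
\cite{DS07a}. The form (\ref{eqn:G}) is that of Blaizot, Nowak, and
Warcho{\l} \cite{BNW14}, who obtained it in the hydrodynamic limit of the
Wishart process started from $\delta_a$, with $t$ as the time variable.

For $a=0$, the measure $\mu$ has the
{\it Marcenko--Pastur (MP) density} \cite{MP67},
\begin{equation}
\frac{\sqrt{(x-\xL)(\xR-x)}}{2\pi rtx}\,{\bf 1}_{(\xL,\xR)}(x),
\qquad \xL=(1-\sqrt r)^2t,\quad \xR=(1+\sqrt r)^2t.
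\label{eqn:MP}
\end{equation}
For general $a$, Endo and Katori \cite{EK20} named the density of $\mu$
the {\it three-parametric MP density} $\rho(x)=\rho(x;r,t,a)$.
Taking (\ref{eqn:G}) as their starting point, they showed that it retains
the shape (\ref{eqn:MP}) if the two constants under the square root are
replaced by explicit functions of $x$.

\subsection{Earlier work}

The proof in \cite[Sections 2.1 and 2.2]{EK20} separates (\ref{eqn:G})
into real and imaginary parts.
Eliminating two auxiliary functions leads to an equation of degree six for
$\Re G$, and a factor and a root of it are selected by comparison with the
case $a=0$. A second elimination, between two cubics, is used to show that
the density vanishes at the proposed edges.
Endo, Katori, and Sakuma \cite{EKS22} later described the same measure by
its $R$- and $S$-transforms.

Several ingredients of the proof below are known.
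The variable $1-rtG$ appears in \cite{DS07b,FG16}.
For general sources, Dozier and Silverstein \cite{DS07b} proved that the
limit has a continuous density away from the origin and no atom at the
origin, and its support is analyzed there and by Capitaine \cite{Cap14}.
Locating edges among the zeros of a discriminant is part of the polynomial
method of Rao and Edelman \cite{RE08}.
For the closely related model of non-intersecting squared Bessel paths,
Kuijlaars, Mart\'{\i}nez-Finkelshtein, and Wielonsky
\cite[Theorem 2.4]{KMW09} expressed the density through a non-real root of
a cubic in the regime corresponding to $r=1$.
Kuijlaars and Rom\'an \cite{KR10} found the edges from a discriminant
also in the regime corresponding to $r<1$.
Our proof does not rely on these results.

\subsection{Main results}

Define the polynomials
\begin{align}
S(x)&:=4ax^3-\{8a^2+4a(3r+2)t-t^2\}x^2
\nonumber\\
&\qquad+2[2a^3-2a^2(5r-2)t+a\{r(6r-1)+1\}t^2-(r+1)t^3]x
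\nonumber\\
&\qquad+(r-1)^2t^2\{a^2-a(4r-2)t+t^2\},
\label{eqn:S}\\
p(x)&:=x^2+\{3a-(2r+1)t\}x+(r-1)^2t^2,
\label{eqn:p}\\
k(x)&:=-2x^3+3\{(2r+1)t+6a\}x^2
\nonumber\\
&\qquad-3(r-1)\{(2r+1)t-3a\}tx+2(r-1)^3t^3.
\label{eqn:k}
\end{align}
Throughout, square roots are principal values and cube roots of real
numbers are real. We prove \cite[Theorem 1.1]{EK20} in the following form.

\begin{thm}
\label{thm:main}
Let $r\in(0,1]$, $t>0$, $a\geq0$, and let $\mu$ be a probability measure
on $[0,\infty)$ whose Green's function satisfies {\rm(\ref{eqn:G})}.
Then all zeros of $S$ are real, and the two largest, $\xL$ and $\xR$,
satisfy $0\leq\xL<\xR$. For $\xL<x<\xR$, set
\begin{gather}
g:=k+3x\sqrt{-3S},\qquad
\varphi:=-\frac23\{x-(r-1)t\}
-\frac{2^{1/3}p}{3g^{1/3}}-\frac{g^{1/3}}{3\times2^{1/3}},
\label{eqn:phi}\\
d_\pm:=t-a\pm2\sqrt{a\varphi},\qquad
d_0:=\varphi+x+\frac{t-a}{2}+\frac12\sqrt{d_-d_+},
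\label{eqn:d}\\
\fL:=\bigg(\frac{\sqrt{d_-}+\sqrt{d_+}}{2}-\sqrt{d_0}\bigg)^2,\qquad
\fR:=\bigg(\frac{\sqrt{d_-}+\sqrt{d_+}}{2}+\sqrt{d_0}\bigg)^2.
\label{eqn:f}
\end{gather}
Then $S<0$ and $g>0$ on $(\xL,\xR)$, and $\mu(dx)=\rho(x)dx$ with
\begin{equation}
\rho(x)=\frac{\sqrt{(x-\fL(x))(\fR(x)-x)}}{2\pi rtx}\,
{\bf 1}_{(\xL,\xR)}(x).
\label{eqn:main}
\end{equation}
\end{thm}

\begin{rem}
In \cite{EK20} it is assumed that $S$ has three real zeros
$x_1\leq x_2\leq x_3$, and the edges are $\xL=x_2$, $\xR=x_3$.
Theorem \ref{thm:main} shows that this assumption holds whenever $a>0$.
For $a=0$ the polynomial $S$ is quadratic, with the zeros given in
(\ref{eqn:MP}). The proof treats both cases together.
\end{rem}

The functions in the theorem have a geometric meaning,
which is the key to the proof.

\begin{prop}
\label{thm:triangle}
Under the assumptions of Theorem \ref{thm:main}, let $\xL<x<\xR$.
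Then the boundary value $w=x\{1-rtG(x+i0)\}$ exists, and
\begin{equation}
\varphi=-2\Re w,\qquad
\fL=\frac{(|w|-|w-x|)^2}{x},\qquad
\fR=\frac{(|w|+|w-x|)^2}{x}.
\label{eqn:triangle}
\end{equation}
\end{prop}

\begin{rem}
The triangle with vertices $0$, $x$, $w$ has height $\pi rtx\rho(x)$ over
its base $[0,x]$. By (\ref{eqn:triangle}), the formula (\ref{eqn:main})
computes this height from the three sides.
For an earlier use of a triangle in inverting a Stieltjes transform,
there through its angles and for other measures, see Haagerup and M\"oller
\cite{HM12}, who follow a method of Biane.
\end{rem}

Section \ref{sec:proofs} contains the proofs.
We pass to a monic cubic in Subsection \ref{sec:cubic}, find the support in
Subsection \ref{sec:support}, and evaluate the radicals in
Subsection \ref{sec:radicals}.
Section \ref{sec:concluding} records a second formula for $\rho$.

\section{Proofs of Theorem and Proposition}
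\label{sec:proofs}

We work under the assumptions of Theorem \ref{thm:main} and write
\[
q:=(1-r)t\geq0,\qquad c:=t-a,\qquad b:=x+q.
\]

\subsection{Reducing the equation to a monic cubic}
\label{sec:cubic}

In terms of $u=1-rtG$, equation (\ref{eqn:G}) reads
$z=rt/(1-u)+t/u+a/u^2$.
Clearing denominators gives $zu^3-(z+q)u^2+cu+a=0$.
Hence
\[
w(z):=z\{1-rtG(z)\}
\]
is a root of
\begin{equation}
P_z(W):=W^3-(z+q)W^2+czW+az^2.
\label{eqn:P}
\end{equation}

\begin{lem}
\label{thm:boundary}
The function $w$ extends continuously to $\C^+\cup\R$.
The measure $\mu$ has no atom at $0$, and on $(0,\infty)$ it has the
continuous density
\begin{equation}
\rho(x)=\frac{\Im w(x)}{\pi rtx}.
\label{eqn:rho_w}
\end{equation}
\end{lem}

\begin{proof}
Since $P_z$ is monic, $w$ is bounded on bounded subsets of $\C^+$.
For $x\in\R$, the set of limit values of $w$ at $x$ is
\[
\bigcap_{\varepsilon>0}\overline{w(\{z\in\C^+:|z-x|<\varepsilon\})}.
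\]
As a nested intersection of nonempty compact connected sets, it is nonempty
and connected. It consists of roots of $P_x$, so it is a single point.
Thus $w$ has a limit at every real point, and this defines a continuous
extension. It follows that $G=(z-w)/(rtz)$ is continuous up to
$(0,\infty)$, and the Stieltjes inversion formula gives (\ref{eqn:rho_w}).

By dominated convergence, $i\varepsilon G(i\varepsilon)\to\mu(\{0\})$ as
$\varepsilon\downarrow0$, so $w(0)=-rt\mu(\{0\})$.
But $P_0(W)=W^2(W-q)$ has no negative root. Hence $\mu(\{0\})=0$.
\end{proof}

\subsection{Locating the support}
\label{sec:support}

The discriminant of $W^3+AW^2+BW+C$ is $A^2B^2-4B^3-4A^3C+18ABC-27C^2$.
For $P_x$ it is therefore $x^2$ times
\begin{align*}
&b^2c^2-4c^3x+4ab^3-18abcx-27a^2x^2\\
&\quad=4ax^3+(12aq+c^2-18ac-27a^2)x^2\\
&\qquad\quad+(12aq^2+2qc^2-18acq-4c^3)x+q^2(4aq+c^2).
\end{align*}
On substituting $q=(1-r)t$ and $c=t-a$, these four coefficients become
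those of (\ref{eqn:S}). Thus
\begin{equation}
\operatorname{disc}P_x=x^2S(x),\qquad S(0)=q^2(4aq+c^2)\geq0.
\label{eqn:disc}
\end{equation}
Recall that a real cubic has a non-real root exactly when its discriminant
is negative.

\begin{lem}
\label{thm:support}
All zeros of $S$ are real, the two largest satisfy $0\leq\xL<\xR$, and
\[
U:=\{x>0:\rho(x)>0\}=(\xL,\xR).
\]
Moreover, $S<0$ on this interval.
\end{lem}

\begin{proof}
By Lemma \ref{thm:boundary}, $U$ is the set of $x>0$ at which $w(x)$ is not
real, so $S<0$ on $U$. The set $U$ is open, and it is nonempty because
$\int_0^\infty\rho(x)dx=1$.

Take any $x\in U$. We have $S(0)\geq0>S(x)$, and the leading coefficient of
$S$ is positive (it is $4a$ if $a>0$, and $t^2$ if $a=0$).
So $S$ has a zero in $[0,x)$ and another in $(x,\infty)$.
As $\deg S\leq3$, all its zeros are real.
The only possible bounded component of $\{S<0\}$ is the interval between
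the two largest zeros, whence $0\leq\xL<x<\xR$.
Thus $U\subset(\xL,\xR)$.

Suppose now that points $x_n\in U$ converge to $x\in(\xL,\xR)$.
The product $(W-w(x_n))(W-\overline{w(x_n)})$ divides $P_{x_n}(W)$,
so in the limit $(W-w(x))(W-\overline{w(x)})$ divides $P_x(W)$.
Since $x^2S(x)\neq0$, the roots of $P_x$ are simple, and $w(x)$ cannot be
real. Hence $U$ is also closed in $(\xL,\xR)$, and it is the whole
interval.
\end{proof}

\subsection{Evaluating the radicals}
\label{sec:radicals}

\begin{proof}[Proof of Proposition \ref{thm:triangle}]
Fix $x\in(\xL,\xR)$. By Lemmas \ref{thm:boundary} and \ref{thm:support},
the roots of $P_x$ are $w=w(x)=\alpha+i\beta$ with $\beta>0$, its conjugate
$\overline w$, and a real number $\gamma$. Vieta's relations are
\begin{equation}
2\alpha+\gamma=b,\qquad
|w|^2+2\alpha\gamma=cx,\qquad
\gamma|w|^2=-ax^2.
\label{eqn:Vieta}
\end{equation}
The third gives $\gamma\leq0$, and then the first gives $\alpha>0$.

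We first evaluate $\varphi$, by the computation behind Cardano's formula.
Put $h:=\alpha-\gamma>0$, so that $b+h=3\alpha$ and $b-2h=3\gamma$.
Expanding $27P_x((b+y)/3)$ once from (\ref{eqn:P}) and once from its roots,
we get
\[
y^3-3(b^2-3cx)y+(-2b^3+9bcx+27ax^2)=(y+2h)\{(y-h)^2+9\beta^2\}.
\]
The two expressions in parentheses on the left are the polynomials $p$ and
$k$ of (\ref{eqn:p}) and (\ref{eqn:k}). Also, by (\ref{eqn:disc}),
$x^2S=(w-\overline w)^2|w-\gamma|^4$. Therefore
\[
p=h^2-3\beta^2,\qquad k=2h^3+18h\beta^2,\qquad
x\sqrt{-S}=2\beta(h^2+\beta^2),
\]
and so
\begin{equation}
k\pm3x\sqrt{-3S}=2(h\pm\sqrt3\beta)^3.
\label{eqn:cube}
\end{equation}
In particular $g>0$ and $(g/2)^{1/3}=h+\sqrt3\beta$.
Now (\ref{eqn:phi}) becomes
\[
\varphi=-\frac13\{2b+(h-\sqrt3\beta)+(h+\sqrt3\beta)\}=-2\alpha.
\]

Next put $s:=\sqrt{-2\alpha\gamma}\geq0$.
By (\ref{eqn:Vieta}), $cx=|w|^2-s^2$ and $x^2a\varphi=-s^2|w|^2$.
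Hence (\ref{eqn:d}) becomes
\[
d_\pm=\frac{(|w|\pm is)^2}{x},\qquad
d_0=-2\alpha+x+\frac{|w|^2-s^2}{2x}+\frac{|w|^2+s^2}{2x}
=\frac{|w-x|^2}{x}.
\]
Since $|w|>0$, the principal square roots are
$\sqrt{d_\pm}=(|w|\pm is)/\sqrt x$ and $\sqrt{d_0}=|w-x|/\sqrt x$.
Inserting them into (\ref{eqn:f}) gives (\ref{eqn:triangle}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The assertions on $S$ and $g$ have been proved above.
By Lemmas \ref{thm:boundary} and \ref{thm:support}, $\mu$ has a density,
equal to $\beta/(\pi rtx)$ on $(\xL,\xR)$ and to zero elsewhere.
For $x$ in this interval, the triangle with vertices $0,x,w$ has sides
$x,|w|,|w-x|$ and area $x\beta/2$. Heron's formula reads
\[
16\Big(\frac{x\beta}{2}\Big)^2
=\{x^2-(|w|-|w-x|)^2\}\{(|w|+|w-x|)^2-x^2\}.
\]
By (\ref{eqn:triangle}), the right side is $x^2(x-\fL)(\fR-x)$.
Thus $2\beta=\sqrt{(x-\fL)(\fR-x)}$, which gives (\ref{eqn:main}).
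\end{proof}

\section{Concluding Remarks}
\label{sec:concluding}

All the functions in Theorem \ref{thm:main} come from the one cubic
(\ref{eqn:P}). Its discriminant gives $S$, the sum of its non-real roots
gives $-\varphi$, and their distances from $0$ and $x$ give $\fL$ and
$\fR$. For this reason the proof needs neither the eliminations of
\cite{EK20} nor a limit $a\to0$.

The identity (\ref{eqn:cube}) also yields $\beta$ directly, as a difference
of two real cube roots. Under the assumptions of Theorem \ref{thm:main},
we obtain the Cardano form of the density,
\[
\rho(x)=\frac{(k+3x\sqrt{-3S})^{1/3}-(k-3x\sqrt{-3S})^{1/3}}
{2^{4/3}\sqrt3\,\pi rtx},
\qquad \xL<x<\xR.
\]
For example, at the critical point $r=t=a=1$ we have $S=x^2(4x-27)$ and
$k=x^2(27-2x)$, so that
\[
\rho(x)=\frac{(3\sqrt3+\sqrt{27-4x})^{2/3}-(3\sqrt3-\sqrt{27-4x})^{2/3}}
{2^{5/3}\sqrt3\,\pi x^{1/3}},
\qquad 0<x<\frac{27}{4}.
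\]
This is the Raney density identified for this case by Forrester and Grela
\cite[Eq.~(3.18)]{FG16}. As $x\downarrow0$ it is asymptotic to
$\frac{\sqrt3}{2\pi}x^{-1/3}$, in agreement with
\cite[Proposition 1.3 (ii)]{EK20}.

\end{document}
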